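# MONOTONE MAPPINGS WITH PRESCRIBED CURL AND THE REDUCTION OF GENERALIZED MIXED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the curls of bounded monotone mappings and apply the result to equilibrium problems. On an open convex subset of $\mathbb R^d$, a closed skew-symmetric field is the curl of a bounded monotone mapping if and only if it is bounded by the Hessian of a Lipschitz convex function. In the plane, $\omega$ is the curl of a monotone mapping with values in a convex body $K$ if and only if $\int\omega^2\le 4|K|$, and the mapping can be chosen continuous when the inequality is strict. Consequently, on the interior of its domain, every maximal monotone operator in the plane is a convex subdifferential minus a continuous monotone mapping. The same holds in $\mathbb R^d$ for operators with continuous curl. For general operators it fails in every Hilbert space of dimension at least three, even if the continuous term need not be monotone.

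2020 *Mathematics Subject Classification.* 47H05, 47J20, 26B25, 35F05, 49J40.

*Key words and phrases.* generalized mixed equilibrium problem, continuous monotone mapping, subdifferential, curl, obstacle problem, isoperimetric inequality.

## 1. Introduction

Let $C$ be a closed convex set in a real Hilbert space $H$. Given a bifunction $\Theta$, a convex function $\varphi$ and a mapping $B$, the generalized mixed equilibrium problem (GMEP) of Peng and Yao [15] asks for $x\in C$ with

$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C. \tag{1.1}$$

The case $\Theta=0$ is the generalized variational inequality problem (GVI). A mapping $F$, continuous or not, is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$ in its domain.

In 2015, Jung [12] proved weak convergence of a resolvent iteration for (1.1), coupled with a variational inequality and a fixed point problem. He required $B$ to be only continuous and monotone, and he closed by listing the GVI as a special case. Once $B$ may be merely continuous, one can ask whether the bifunction adds anything. The problem sees $\Theta$ through the monotone operator $A_\Theta x=\partial[\Theta(x,\cdot)](x)$. We call $\Theta$ *reducible* if

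$$A_\Theta=\partial\psi-G \tag{1.2}$$

for a real-valued convex function $\psi$ and a continuous single-valued mapping $G$. In that case all discontinuities of $A_\Theta$ come from one convex function. Since gradients have no curl, the question leads to a more basic one: *which fields are curls of monotone mappings?*

In 1966, Rockafellar [17] identified subdifferentials with maximal cyclically monotone operators. In 1970, Asplund [3] split a monotone operator into a subdifferential and an acyclic remainder. Such remainders were studied by Borwein and Wiersma [6] in 2007 and by Shugart [19] in 2026. The remainder in this decomposition need not be continuous. Zajíček [21], Veselý [20], and Alberti and Ambrosio [1] described how small the set of multivaluedness of a monotone operator is. Formula (1.2) asks for more, since each value of the operator must be a translate of the corresponding value of $\partial\psi$.

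The equation for the curl has its own history. In the plane it is equivalent to $\operatorname{div}Y=\omega$. Preiss [16] in 1997 and McMullen [14] in 1998 showed that bounded, and even continuous, data need not admit a Lipschitz solution. So one cannot in general obtain a monotone mapping with a given curl by adding a multiple of the identity to a Lipschitz one. In 2003, Bourgain and Brezis [7] showed that square integrable data in two dimensions admit a continuous solution, without any monotonicity. In 2018, Serre [18] proved an isoperimetric inequality for positive semidefinite *symmetric* matrix fields. We shall need a planar version without symmetry.

In this paper, we characterize the curls of bounded monotone mappings on every open convex subset of $\mathbb R^d$, with constants independent of the set (Theorem 3.1). In the plane, we find the exact condition for a prescribed curl and a prescribed convex target (Theorem 3.2). We then obtain the decomposition (1.2), with $G$ continuous and monotone, on open convex subsets of the plane, and on those of $\mathbb R^d$ when the curl is continuous (Theorem 3.3). Together with an explicit example (Theorem 3.4), this shows that all bifunctions on $H\times H$ satisfying the usual conditions (A1)–(A4) are reducible if and only if $\dim H\le2$. The minus sign in (1.2) cannot be avoided, so the continuous mapping in the resulting GVI need not be monotone.

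## 2. Preliminaries and lemmas

Unless stated otherwise, $d\ge2$ and $U\subset\mathbb R^d$ is nonempty, open and convex. We write $|x|$ for the Euclidean norm, $|E|$ for Lebesgue measure, $\|M\|$ for the operator norm, and $D(x,r)$ for a closed ball. Mollification means convolution with a smooth probability density $\rho_\varepsilon$ supported in $D(0,\varepsilon)$. A real matrix $M$ is *monotone* if $M+M^T\ge0$.

For a locally bounded measurable field $F$, let $DF=(\partial_jF_i)$ be its distributional derivative, and put

$$\mathcal EF=\tfrac12(DF+DF^T),\qquad \operatorname{Curl}F=DF-DF^T.$$

In the plane, $\operatorname{Curl}F=(\operatorname{curl}F)J$, where

$$\operatorname{curl}F=\partial_1F_2-\partial_2F_1,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

A skew-symmetric matrix $\Omega$ of distributions is *closed* if $\partial_k\Omega_{ij}+\partial_i\Omega_{jk}+\partial_j\Omega_{ki}=0$ for all $i,j,k$. Every curl is closed. A convex function $g$ *controls* $\Omega$ if

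$$2\langle\Omega a,b\rangle\le\langle D^2g\,a,a\rangle+\langle D^2g\,b,b\rangle,\quad\forall a,b\in\mathbb R^d, \tag{2.1}$$

in the sense of distributions. Equivalently, the Hermitian matrix $D^2g+i\Omega$ is positive semidefinite. Mollifying $g$ and $\Omega$ preserves (2.1). The function $\frac c2|x|^2$ controls $\Omega$ exactly when $\Omega\in L^\infty$ and $\|\Omega\|\le c$ almost everywhere.

A set-valued operator is *maximal monotone on $U$* if it has nonempty values on $U$ and its graph is maximal among monotone subsets of $U\times\mathbb R^d$. An example is the restriction of a maximal monotone operator to the interior of its domain. The following facts are standard.

**Lemma 2.1** ([1], [8, Chapter II]).

(i) *A monotone mapping $F:U\to\mathbb R^d$ is locally bounded, is continuous almost everywhere, and satisfies $\mathcal EF\ge0$. If $\operatorname{Curl}F=0$, then $F=\nabla\psi$ almost everywhere for a convex function $\psi$.*

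(ii) *A locally bounded measurable field with $\mathcal EF\ge0$ and with values in a closed convex set $K$ agrees almost everywhere with a monotone mapping of $U$ into $K$.*

(iii) *A monotone mapping of $U$ into a closed ball extends to a monotone mapping of $\mathbb R^d$ into that ball.*

(iv) *Let $A$ be maximal monotone on $U$, let $F$ be a selection of $A$, and let $N$ be a null set. Then $Ax$ is the convex hull of the limits of sequences $Fx_n$ with $x_n\to x$ and $x_n\notin N$.*

In particular, such an operator is single-valued almost everywhere, so its curl is well defined. The conditions of Blum and Oettli [5] for $\Theta:U\times U\to\mathbb R$ are:

(A1) $\Theta$ vanishes on the diagonal;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y$;

(A3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$ for all $x,y,z$;

(A4) every $\Theta(x,\cdot)$ is convex and lower semicontinuous.

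**Lemma 2.2** (cf. [2]). *Under* (A1)–(A4), *the operator $A_\Theta$ is maximal monotone on $U$.*

*Proof.* Its values are nonempty by (A4), and it is monotone by (A1) and (A2). Let $(x,a)\in U\times\mathbb R^d$ be monotonically related to its graph. For $y\in U$, $0<t<1$, $x_t=x+t(y-x)$ and $a_t\in A_\Theta x_t$, we have

$$\Theta(x_t,y)\ge(1-t)\langle a_t,y-x\rangle\ge(1-t)\langle a,y-x\rangle.$$

Now (A3) gives $a\in A_\Theta x$. □

**Lemma 2.3.** (i) *If $M$ is a monotone matrix with singular values $s_1,\dots,s_d$, then $\det M\ge0$ and $\det(I+M)\ge\prod_j(1+s_j^2)^{1/2}$.*

(ii) *If $F:U\to\mathbb R^d$ is monotone and locally Lipschitz and $E\subset U$ is compact, then $\int_E\det DF=|F(E)|$.*

*Proof.* (i) The matrix $M+tI$ is invertible for every $t>0$, so its determinant is positive. Also $(I+M)^T(I+M)\ge I+M^TM$.

(ii) The area formula [9] gives "$\ge$". For the converse, apply it to the injective mapping $F+\varepsilon I$, which sends $E$ into an $O(\varepsilon)$-neighborhood of the compact set $F(E)$. Then let $\varepsilon\to0$. □

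The next lemma gives a bounded solution of the curl equation, not yet monotone. It combines the first variation of area with a path construction like that of [17].

**Lemma 2.4.** *Let $\Omega$ be smooth and closed on $\mathbb R^d$. Suppose that it is controlled by a smooth convex function $g$ with $|\nabla g|\le1$ and $\Lambda:=\sup\|D^2g\|<\infty$. Then $\Omega=\operatorname{Curl}F$ for a measurable field with $|F|\le\frac12$.*

*Proof.* By the Poincaré lemma, $\Omega=\operatorname{Curl}F_0$ with $F_0$ smooth. Let $\gamma$ be a closed polygonal path of length $\ell(\gamma)$. Let $\mu$ be the infimum of the areas, counted with multiplicity, of Lipschitz maps of the unit disc into $\mathbb R^d$ with boundary $\gamma$. For $t>0$, choose such a map $v$ with area at most $\mu+t^2$.

Where $Dv$ has rank two, let $a,b$ be an orthonormal basis of its range, and let $\tau$ be the right side of (2.1) at the image point. The mapping $I-t\nabla g$ multiplies the area element by at most

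$$\tfrac12\big(|a-tD^2g\,a|^2+|b-tD^2g\,b|^2\big)\le1-t\tau+t^2\Lambda^2.$$

The collar $\gamma-s\nabla g(\gamma)$, $0\le s\le t$, has area at most $t(1+t\Lambda)\ell(\gamma)$. Attaching it to $(I-t\nabla g)\circ v$ gives another disc with boundary $\gamma$. Hence

$$\mu\le(1+t^2\Lambda^2)(\mu+t^2)-t\int_v\tau+t(1+t\Lambda)\ell(\gamma),$$

where the integral is with respect to area. Thus $\int_v\tau\le\ell(\gamma)+O(t)$. Stokes' theorem and (2.1) give $\int_\gamma F_0\le\frac12\int_v\tau$. Letting $t\to0$, we get

$$\int_\gamma F_0\le\tfrac12\ell(\gamma). \tag{2.2}$$

Let $f(x)$ be the infimum of $\frac12\ell(\gamma)-\int_\gamma F_0$ over polygonal paths from $0$ to $x$. It is finite by (2.2), and

$$f(y)-f(x)\le\tfrac12|y-x|-\int_{[x,y]}F_0.$$

So $f$ is locally Lipschitz, and $F=F_0+\nabla f$ satisfies $|F|\le\frac12$ almost everywhere. □

The following lemma is our main tool in arbitrary dimension. Its proof uses two classical ideas: regularity of an envelope by averaging, as in Bedford and Taylor [4], and comparison of volumes of images, as in the Aleksandrov–Bakelman–Pucci estimate [11, Chapter 9].

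**Lemma 2.5.** *Let $F,P:\mathbb R^d\to\mathbb R^d$ be $C^1$ mappings with $|F|\le1$, $|P|\le4$ and $P$ monotone. Let $W$ be a $C^2$ field of Hermitian matrices, bounded together with its second derivatives. Suppose that, at each point, every real symmetric matrix $X$ with $X+W\ge0$ has these properties:*

(a) *$X+DF$ is monotone;*

(b) *if $X+W$ is singular, then $\det(X+DF+DP)\ge2\det(X+DF)$.*

*Then, for each $R>0$, there is $u\in C^{1,1}_{\rm loc}(\mathbb R^d)$ such that $D^2u+W\ge0$ almost everywhere and $|F+\nabla u|\le40d$ on $D(0,R)$.*

*Proof.* Choose $\kappa\ge1$ such that $\|W\|\le\kappa-1$ and $\|W(x+h)+W(x-h)-2W(x)\|\le2\kappa|h|^2$ for all $x,h$. Put

$$\Phi(x)=\kappa\operatorname{dist}(x,D(0,2R))^2,\qquad u_0(x)=\tfrac\kappa2|x|^2-4\kappa R^2.$$

Then $u_0\le\Phi$ and $D^2u_0+W\ge I$. Let $\mathcal S$ consist of the continuous functions $v\le\Phi$ with $D^2v+W\ge0$ in distributions, and set $u=\sup\mathcal S$.

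**Step 1.** We prove that $u\in\mathcal S$. For $v\in\mathcal S$, the function $v+\frac\kappa2|x|^2$ is convex. For functions with this convexity property, the singular part of the Hessian measure is nonnegative, and its density is the pointwise Hessian given by Aleksandrov's theorem [9]. So the distributional inequality is equivalent to the pointwise one almost everywhere.

Let $v=\max\{v_1,v_2\}$ with $v_1,v_2\in\mathcal S$. At a point where all three functions have second order expansions and $v=v_j$, we have $D^2v\ge D^2v_j$. Hence $v\in\mathcal S$. Therefore some increasing sequence in $\mathcal S$ converges to $u$ on a countable dense set. By convexity it converges locally uniformly, and $u\in\mathcal S$.

**Step 2.** We prove that $u\in C^{1,1}_{\rm loc}$. Put $u_h=\frac12(u(\cdot+h)+u(\cdot-h))$ and $s=\kappa|h|^2$. Then $D^2u_h+W\ge-sI$. Since $\nabla\Phi$ is $2\kappa$-Lipschitz, also $u_h\le\Phi+s$. Thus $(u_h+su_0-s)/(1+s)\in\mathcal S$, which gives

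$$u_h-u\le\kappa|h|^2(1+u-u_0).$$

So $D^2u$ is locally bounded above. It is bounded below by Step 1.

**Step 3.** We prove that $D^2u+W$ is singular almost everywhere on $\{u<\Phi\}$. Otherwise $u$ has a second order Taylor polynomial $q$ at some point $x_0$ where $u<\Phi$ and $D^2u+W>0$. Put

$$q_1=q+\varepsilon(r^2-|x-x_0|^2).$$

Choose first $\varepsilon$ and then $r$ small. Then $D^2q_1+W>0$ and $q_1<\Phi$ on $D(x_0,2r)$, while $q_1<u$ near the boundary of this ball. Replacing $u$ by $\max\{u,q_1\}$ in the ball gives a member of $\mathcal S$ which exceeds $u$ at $x_0$. This is impossible.

**Step 4.** Put $T=F+\nabla u$. We prove that every closed ball $\Delta$ of radius $6d$ contains a point $Ty$ with $u(y)=\Phi(y)$. By (a), the locally Lipschitz mapping $T$ is monotone. Moreover,

$$\langle Tx,x\rangle\ge\int_0^1\langle T(tx),x\rangle\,dt\ge u_0(x)-u(0)-|x|.$$

So $T$ is coercive. Hence it is surjective, and $E=T^{-1}(\Delta)$ is compact.

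Suppose that $u<\Phi$ on $E$. By Lemma 2.3(ii), Step 3, (b) and $|P|\le4$,

$$2|\Delta|=2\int_E\det DT\le\int_E\det D(T+P)=|(T+P)(E)|\le\Big(1+\frac2{3d}\Big)^d|\Delta|.$$

This contradicts $e^{2/3}<2$.

**Step 5.** We bound $T$. Let $|x|\le R$ with $Tx\ne0$, and put $e=Tx/|Tx|$ and $p=2(6d+1)e$. Step 4 gives $y$ with $u(y)=\Phi(y)$ and $|Ty-p|\le6d$. At this point $\nabla u=\nabla\Phi$, so $|\nabla\Phi(y)-p|\le|p|/2$.

It follows that $|y|>2R$ and that the angle between $y$ and $e$ is at most $\pi/6$. The angle between $y-x$ and $y$ is also at most $\pi/6$. By monotonicity,

$$\tfrac12|Tx|\,|y-x|\le\langle Tx,y-x\rangle\le\langle Ty,y-x\rangle\le(18d+2)|y-x|.$$

Hence $|Tx|\le36d+4\le40d$. □

A *convex body* is a compact convex set with nonempty interior, and $h_K$ denotes its support function. We use the Wulff inequality [10]: for a smooth bounded planar domain $E$ with outer unit normal $n$,

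$$4|K|\,|E|\le\Big(\int_{\partial E}h_K(n)\Big)^2.$$

The divergence of a matrix field is taken row by row. For symmetric fields and a disc $K$, the next inequality is the planar case of Serre's inequality [18].

**Lemma 2.6.** *Let $K\subset\mathbb R^2$ be a convex body containing $0$, and let $M$ be a smooth compactly supported field of monotone $2\times2$ matrices. Then*

$$4|K|\int\det M\le\Big(\int h_K(-\operatorname{div}M)\Big)^2.$$

*Proof.* Put $v=-\operatorname{div}M$ and

$$Z(x)=\int_{\mathbb R^2}\int_0^\infty\rho_\varepsilon(x-y-tv(y))\,v(y)\otimes v(y)\,dt\,dy.$$

When $v(y)\ne0$, the inner integrand is supported in an interval of length at most $2\varepsilon/|v(y)|$. So $Z$ is smooth, symmetric and positive semidefinite. Integration in $t$ gives $\operatorname{div}Z=v*\rho_\varepsilon$.

Thus $N=M*\rho_\varepsilon+Z$ is divergence free, and $N=\operatorname{cof}Dw=J(Dw)J^T$ for a smooth mapping $w$. Since $N$ is monotone, so is $w$. For symmetric $\sigma$ we have

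$$\det(\sigma+\eta J)=\det\sigma+\eta^2, \tag{2.3}$$

and therefore $\det N\ge\det(M*\rho_\varepsilon)$.

Choose $R$ with $\operatorname{supp}M+D(0,\varepsilon)\subset\{|x|<R\}$, and put $\nu=x/|x|$. Let $v(y)\ne0$ and $|z|\le\varepsilon$. The ray $y+z+tv(y)$ crosses the annulus $R<|x|<R+1$ once. During this crossing, $\langle v(y),\nu\rangle$ is positive, and its integral in $t$ equals $1$. Sublinearity of $h_K$ now gives

$$\int_{R<|x|<R+1}h_K(N\nu)\,dx=\int_{R<|x|<R+1}h_K(Z\nu)\,dx\le\int h_K(v).$$

So $\int_{|x|=r}h_K(N\nu)\le\int h_K(v)$ for some $r\in(R,R+1)$.

For $\delta>0$, the mapping $w+\delta I$ is an orientation preserving diffeomorphism whose cofactor matrix is $N+\delta I$. The Wulff inequality for the image of $\{|x|<r\}$ reads

$$4|K|\int_{|x|<r}\det(N+\delta I)\le\Big(\int_{|x|=r}h_K((N+\delta I)\nu)\Big)^2.$$

Letting $\delta\to0$ gives $4|K|\int\det(M*\rho_\varepsilon)\le(\int h_K(v))^2$. Finally, let $\varepsilon\to0$. □

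**Lemma 2.7.** *If $\Omega$ is the curl of a continuous monotone mapping on each open convex set $V\Subset U$, then it is the curl of a continuous monotone mapping on $U$.*

*Proof.* Exhaust $U$ by open convex sets $U_1\Subset U_2\Subset\cdots$, and put $U_0=U_{-1}=\emptyset$. Let $F_n$ be a continuous monotone solution on $U_n$. There is $f_n\in C^1(U_n)$ with $\nabla f_n=F_{n+1}-F_n$. Take $\chi_n\in C_c^\infty(U_n)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $U_{n-1}$, and put $\chi_0=0$. The locally finite sum

$$F=\sum_{n\ge1}\big[(\chi_n-\chi_{n-1})F_n-f_n\nabla\chi_n\big]$$

equals $F_{m+1}-\nabla\sum_{n\le m}\chi_nf_n$ on $U_m$. So $F$ is continuous and has curl $\Omega$. Since $\chi_n\ge\chi_{n-1}$, the product rule gives $\mathcal EF\ge-c(x)I$ for a continuous function $c$.

Let $n\ge0$ and $x\in\overline{U_{n+1}}\setminus U_n$. Choose a closed ball which contains $U_{n-1}$ but not $x$. The cube of the distance to this ball is $C^2$ and convex, vanishes on $U_{n-1}$, and has positive definite Hessian near $x$. By compactness, a finite positive combination $q_n$ of such functions satisfies $D^2q_n\ge cI$ on $\overline{U_{n+1}}\setminus U_n$. The sum $q=\sum q_n$ is locally finite in $U$, and $F+\nabla q$ is the required mapping. □

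## 3. Prescribed curl and decomposition theorems

The setting of this section is as follows:

- $U$ is a nonempty open convex subset of $\mathbb R^d$, $d\ge2$, possibly unbounded;
- derivatives are understood in the sense of distributions;
- a mapping is single-valued, and it is continuous only when this is stated.

**Theorem 3.1.** *For a skew-symmetric matrix $\Omega$ of distributions on $U$, the following are equivalent:*

(i) *$\Omega$ is the curl of a bounded monotone mapping $F:U\to\mathbb R^d$;*

(ii) *$\Omega$ is closed and is controlled by a Lipschitz convex function $g:U\to\mathbb R$.*

*If $g$ is $L$-Lipschitz, then $F$ can be chosen with $|F|\le40dL$. If $|F|\le L$, then $g$ can be chosen $40dL$-Lipschitz.*

*Proof.* Call $\Omega$ *attained* on an open convex set $V$ if it is the curl of a monotone mapping $V\to D(0,40d)$. By weak* compactness in $L^\infty$ and Lemma 2.1(ii), this property passes to distributional limits. For the same reason, it holds on $V$ if it holds on every relatively compact open convex subset of $V$.

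**Step 1.** We prove that $\Omega$ is attained on $\mathbb R^d$ if it is smooth and closed there and is controlled by a smooth $1$-Lipschitz convex function $g$.

After mollification, $D^2g$ is bounded, so Lemma 2.4 gives $F$ with $\operatorname{Curl}F=\Omega$ and $|F|\le1$. Mollifying $F$, $\Omega$ and $g$ again, we may assume that all derivatives of $F$ are bounded. We apply Lemma 2.5 with

$$W=\mathcal EF,\qquad P=\nabla g.$$

Condition (a) is clear. For (b), write $M=X+DF=S+\frac12\Omega$, where $S=X+W$ is positive semidefinite and singular. We must show that

$$\det(M+D^2g)\ge2\det M. \tag{3.1}$$

By continuity, we may suppose that $D^2g>0$. Multiplying all the matrices on both sides by $(D^2g)^{-1/2}$, we may further suppose that $D^2g=I$. Then $\|\Omega\|\le1$, and a unit vector $a\in\ker S$ satisfies $|Ma|\le\frac12$. The least singular value $s$ of $M$ is thus at most $\frac12$, so $(1+s^2)^{1/2}\ge2s$. Lemma 2.3(i) gives (3.1).

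The mapping $F+\nabla u$ from Lemma 2.5 is monotone, has curl $\Omega$, and is bounded by $40d$ on $D(0,R)$. Since $R$ is arbitrary, $\Omega$ is attained.

**Step 2.** We prove that (ii) implies (i), with the stated bound. By scaling and passing to a limit, it suffices to show that $\Omega$ is attained when $g$ is $L$-Lipschitz with $L<1$.

Fix an open convex set $V\Subset U$. Choose a polytope $Q$ and an open set $V'$ with $\overline V\subset\operatorname{int}Q$ and $Q\subset V'\Subset U$. Extend $g$ to an $L$-Lipschitz convex function on $\mathbb R^d$. After mollification, we may assume that $g$ is smooth on $\mathbb R^d$ and that $\Omega$ is smooth, closed and controlled by $g$ on $V'$.

Let $\beta\ge0$ be a smooth convex function with zero set $Q$. By convexity, $|\nabla\beta|$ is bounded away from zero outside $V'$. Multiplying $\beta$ by a constant, we arrange that $|\nabla\beta|\ge2$ there. Put

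$$f=g+\beta,\qquad k(z)=\sqrt{\varepsilon^2+|z|^2},\qquad \tilde g(x)=\min_y\{f(y)+k(x-y)\}.$$

The function being minimized is coercive and has positive definite Hessian. So its minimizer $\Pi x$ is unique and depends smoothly on $x$. We have

$$\nabla\tilde g(x)=\nabla f(\Pi x)=\nabla k(x-\Pi x). \tag{3.2}$$

Hence $|\nabla\tilde g|<1$, and therefore $\Pi x\in V'$. Differentiating (3.2) gives $D^2\tilde g=D^2f\,D\Pi=D^2k\,(I-D\Pi)$. Consequently,

$$D^2\tilde g=D\Pi^TD^2f\,D\Pi+(I-D\Pi)^TD^2k\,(I-D\Pi)\ge D\Pi^T(D^2g\circ\Pi)D\Pi.$$

Thus $\tilde g$ controls the pull-back $\tilde\Omega=D\Pi^T(\Omega\circ\Pi)D\Pi$, which is smooth and closed on $\mathbb R^d$. By Step 1, $\tilde\Omega$ is attained.

For $y\in Q$, the optimality condition shows that

$$\Pi\Big(y+\frac{\varepsilon\nabla g(y)}{\sqrt{1-|\nabla g(y)|^2}}\Big)=y.$$

So $\Pi\to I$ in $C^1(\overline V)$ as $\varepsilon\to0$, and $\tilde\Omega\to\Omega$ uniformly on $V$. Hence $\Omega$ is attained on $V$, and therefore on $U$.

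**Step 3.** We prove that (i) implies (ii). Let $\Omega=\operatorname{Curl}F$ with $F$ monotone and $|F|\le1$. Extend $F$ by Lemma 2.1(iii), and let $F_\varepsilon$ be a mollification, with curl $\Omega_\varepsilon$. Apply Lemma 2.5 with the zero mapping in place of $F$, and with

$$W=i\Omega_\varepsilon,\qquad P=4F_\varepsilon.$$

If $X+i\Omega_\varepsilon\ge0$, then $X\ge0$, which is (a). If $X$ is singular, (b) follows from Lemma 2.3(i). Otherwise we may normalize $X=I$ as in Step 1. Singularity of $I+i\Omega_\varepsilon$ gives $\|\Omega_\varepsilon\|\ge1$. Since $DP-DP^T=4\Omega_\varepsilon$, we get $\|DP\|\ge2$. Lemma 2.3(i) yields $\det(I+DP)\ge\sqrt5$, so (b) holds.

We obtain a convex function which controls $\Omega_\varepsilon$ and is $40d$-Lipschitz on $D(0,1/\varepsilon)$. Subtract its value at $0$ and let $\varepsilon\to0$. A subsequence converges locally uniformly to a $40d$-Lipschitz convex function which controls $\Omega$. □

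In the plane there is an exact criterion.

**Theorem 3.2.** *Let $d=2$, and let $K\subset\mathbb R^2$ be a convex body. A distribution $\omega$ on $U$ is the curl of a monotone mapping $F:U\to K$ if and only if $\omega\in L^2(U)$ and*

$$\int_U\omega^2\le4|K|. \tag{3.3}$$

*If the inequality is strict, then $F$ can be chosen continuous. In particular, for every $\omega\in L^2(U)$,*

$$\min\big\{\sup_U|F|:\ F\text{ monotone},\ \operatorname{curl}F=\omega\big\}=\frac{\|\omega\|_{L^2(U)}}{2\sqrt\pi}.$$

*Proof.* After a translation, $0\in K$.

**Step 1.** We prove necessity. The mollifications $F_\varepsilon$ are monotone and take values in $K$. By (2.3) and Lemma 2.3(ii), for compact $E\subset U$ and small $\varepsilon$,

$$\frac14\int_E(\omega*\rho_\varepsilon)^2\le\int_E\det DF_\varepsilon\le|K|.$$

Let $\varepsilon\to0$, and then exhaust $U$ by compact sets.

**Step 2.** We prove sufficiency. Extending $\omega$ by zero, we may take $U=\mathbb R^2$. Let $\mathcal M$ be the convex cone of fields $M=\sigma+\eta J$, where $\sigma$ and $\eta$ are smooth and compactly supported and $\sigma$ is symmetric and positive semidefinite. On $L^1(\mathbb R^2;\mathbb R^2)$, define the sublinear functional $p(v)=\int h_K(v)$. By (3.3), (2.3) and Lemma 2.6,

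$$\int\omega\eta\le2|K|^{1/2}\Big(\int\det M\Big)^{1/2}\le p(-\operatorname{div}M),\quad\forall M\in\mathcal M.$$

It follows that

$$q(v)=\inf_{M\in\mathcal M}\Big\{p(v-\operatorname{div}M)-\int\omega\eta\Big\}$$

is sublinear and satisfies $-p(-v)\le q(v)\le p(v)$.

The Hahn–Banach theorem gives a linear functional below $q$. Since it is below $p$, it is represented by a field $F\in L^\infty$ with values in $K$ almost everywhere. Since $q(\operatorname{div}M)\le-\int\omega\eta$, we have the distributional inequality

$$\langle\mathcal EF,\sigma\rangle+\langle\operatorname{curl}F,\eta\rangle=-\int\langle F,\operatorname{div}M\rangle\ge\int\omega\eta.$$

Taking $\eta=0$ gives $\mathcal EF\ge0$. Taking $\sigma=0$ and both signs of $\eta$ gives $\operatorname{curl}F=\omega$. Now apply Lemma 2.1(ii).

**Step 3.** We obtain continuity when (3.3) is strict. Define

$$\omega_0=\omega,\qquad\omega_{n+1}=\omega_n-\omega_n*\rho_{\varepsilon_n},\qquad t_n=\frac{\|\omega_n\|_{L^2}}{2|K|^{1/2}}.$$

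Since $t_0<1$, the radii $\varepsilon_n$ can be chosen successively so that $\sum t_n\le1$. By Step 2, there is a monotone mapping $F_n:\mathbb R^2\to t_nK$ with curl $\omega_n$; we take $F_n=0$ if $t_n=0$. The series $\sum F_n*\rho_{\varepsilon_n}$ converges uniformly to a continuous monotone mapping into $K$. Its curl is $\sum(\omega_n-\omega_{n+1})=\omega$.

The last assertion follows by taking for $K$ the discs centered at $0$. □

**Theorem 3.3.** *Let $A$ be maximal monotone on $U$. Assume either that $d=2$ or that $\operatorname{Curl}A$ is continuous. Then there are a convex function $\psi:U\to\mathbb R$ and a continuous monotone mapping $G:U\to\mathbb R^d$ such that*

$$Ax=\partial\psi(x)-Gx,\quad\forall x\in U.$$

*Proof.* **Step 1.** We find, on each open convex set $V\Subset U$, a continuous monotone mapping with curl $-\operatorname{Curl}A$.

Let $d=2$. Since $A$ is bounded on $V$, Theorem 3.2 gives $\operatorname{curl}A\in L^2(V)$. Apply the same theorem to $-\operatorname{curl}A$ and a sufficiently large disc.

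Now let $\operatorname{Curl}A$ be continuous. Choose an open convex set $V_0$ with $V\Subset V_0\Subset U$, and let $V_0\subset D(0,R)$. The field $\Omega_0=-\operatorname{Curl}A$ is closed and uniformly continuous on $V_0$. Inductively, put

$$V_{n+1}=\{x\in V_n:\operatorname{dist}(x,\partial V_n)>\varepsilon_n\},\qquad\Omega_{n+1}=\Omega_n-\Omega_n*\rho_{\varepsilon_n}\ \text{ on }V_{n+1}.$$

Choose $\varepsilon_n$ so small that $V\Subset V_{n+1}$ and $\sup\|\Omega_{n+1}\|\le2^{-n}$. Theorem 3.1, with a quadratic control function, gives monotone mappings $F_n$ on $V_n$ with curl $\Omega_n$ and $|F_n|\le40dR\sup\|\Omega_n\|$. The series $\sum F_n*\rho_{\varepsilon_n}$ converges uniformly on $V$ to the required mapping.

**Step 2.** We derive the decomposition. By Lemma 2.7, there is a continuous monotone mapping $G$ on $U$ with $\operatorname{Curl}G=-\operatorname{Curl}A$. By Lemma 2.1(i), $A+G=\nabla\psi$ almost everywhere for a convex function $\psi$. Apply Lemma 2.1(iv) to $A$ and to $\partial\psi$. Since $G$ is continuous, we obtain $Ax+Gx=\partial\psi(x)$ at every point. □

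In higher dimensions, some assumption on the operator is necessary.

**Theorem 3.4.** *Let $H$ be a real Hilbert space with $\dim H\ge3$. There is a bifunction $\Theta:H\times H\to\mathbb R$ satisfying* (A1)–(A4) *which is not reducible on any open convex neighborhood of $0$.*

*Proof.* **Step 1.** We construct a monotone mapping on $\mathbb R^3=\mathbb R^2\times\mathbb R$. For $(x,t)\ne0$, put

$$r=\sqrt{|x|^2+t^4},\qquad F(x,t)=2\nabla r+\Big(\frac{t^2Jx}{r^2},\,0\Big),$$

and let $F(0)=0$. Write $n=(x,t^2)/r=(n',n_3)$, so that $Y:=t^2Jx/r^2=n_3Jn'$.

Let a dot denote differentiation in a fixed direction $(a,b)\in\mathbb R^2\times\mathbb R$. Decompose

$$(a,2tb)=\alpha n+w,\qquad w=(w',w_3)\perp n.$$

Then $\dot n=w/r$ and $r\ddot r=|w|^2+2t^2b^2$. Using $a=\alpha n'+w'$ and $\alpha n_3=2tb-w_3$, we get

$$r\langle\dot Y,a\rangle=\langle w_3Jn'+n_3Jw',\alpha n'+w'\rangle=2(w_3-tb)\langle Jn',w'\rangle.$$

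The absolute value of the right side is at most $2|w|^2+t^2b^2\le2r\ddot r$. Hence $\mathcal EF\ge0$ away from $0$.

So the monotonicity inequality holds for the endpoints of every segment which avoids $0$. By continuity, it holds for all pairs of nonzero points. Since $F(0,t)=(0,4t)\to0$ as $t\to0$, the mapping $F$ is monotone on $\mathbb R^3$.

**Step 2.** We define the bifunction. Let $A$ be a maximal monotone extension of $F$. It has nonempty compact convex values, is upper semicontinuous, and equals $\{F\}$ away from $0$. Identify $\mathbb R^3$ with a subspace of $H$, let $\pi$ be the orthogonal projection onto it, and set

$$\Theta(p,q)=\max_{\xi\in A(\pi p)}\langle\xi,q-p\rangle.$$

Conditions (A1), (A2) and (A4) are immediate, and (A3) follows from upper semicontinuity. Moreover, $A_\Theta p=A(\pi p)$.

**Step 3.** We exclude (1.2). Suppose that it holds near $0$. In a punctured neighborhood of $0$ in $\mathbb R^3$, the field $F+\pi G$ is then a continuous selection of the subdifferential of $\psi|_{\mathbb R^3}$. So it is the gradient of this function, and its integral over closed curves vanishes.

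Let $\gamma_t$ be the positively oriented circle $|x|=t^2$ at height $t>0$. On it, $Y$ is tangent and has length $\frac12$. Thus $\int_{\gamma_t}F=\frac12\ell(\gamma_t)$. On the other hand, continuity of $G$ at $0$ gives

$$\int_{\gamma_t}\pi G=\int_{\gamma_t}(\pi G-\pi G0)=o(\ell(\gamma_t))\quad\text{as }t\to0.$$

This is a contradiction. □

We now return to problem (1.1).

**Corollary 3.5.** *Let $\Theta:U\times U\to\mathbb R$ satisfy* (A1)–(A4), *and assume either that $d=2$ or that $\operatorname{Curl}A_\Theta$ is continuous. Then there are a convex function $\psi$ and a continuous monotone mapping $G$ on $U$, depending only on $\Theta$, with the following property. For every closed convex set $C\subset U$, every convex function $\varphi:C\to\mathbb R$ and every mapping $B:C\to\mathbb R^d$, a point $x\in C$ solves* (1.1) *if and only if*

$$\langle(B-G)x,y-x\rangle+(\varphi+\psi)(y)-(\varphi+\psi)(x)\ge0,\quad\forall y\in C. \tag{3.4}$$

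*Proof.* Apply Lemma 2.2 and Theorem 3.3. The convex functions $\Theta(x,\cdot)$ and $\psi-\langle Gx,\cdot\rangle$ have the same subdifferential at $x$, and hence the same directional derivatives there. Each of (1.1) and (3.4) says that a convex function of $y$ attains its minimum over $C$ at $x$. This depends only on the directional derivatives at $x$. □

Replacing $B$ by $B+\frac1r(I-z)$, for $r>0$ and $z\in\mathbb R^d$, shows that (1.1) and (3.4) also have the same resolvents in the sense of [12, Lemma 2.1].

**Corollary 3.6.** *Let $H$ be a real Hilbert space. Every bifunction on $H\times H$ satisfying* (A1)–(A4) *is reducible if and only if $\dim H\le2$.*

*Proof.* In dimension at most one, every maximal monotone operator is a subdifferential. The other cases follow from Lemma 2.2 and Theorems 3.3 and 3.4. □

Explicit methods for equilibrium problems commonly assume Mastroeni's Lipschitz-type condition [13]:

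$$\Theta(x,z)\le\Theta(x,y)+\Theta(y,z)+c\big(|x-y|^2+|y-z|^2\big),\quad\forall x,y,z\in U. \tag{3.5}$$

On a bounded set in any finite dimension, this condition keeps $A_\Theta$ uniformly close to a subdifferential, however large or discontinuous $A_\Theta$ may be.

**Corollary 3.7.** *Let $U\subset D(0,R)$, and let $\Theta$ satisfy* (A1)–(A4) *and* (3.5). *Then there is a convex function $\psi:U\to\mathbb R$ such that, for every $x\in U$, the Hausdorff distance between $A_\Theta x$ and $\partial\psi(x)$ is at most $800\,dcR$.*

*Proof.* Let $F$ be a selection of $A_\Theta$, and put $\mathcal I(x,y)=\int_{[x,y]}F$. We have

$$\langle Fx,y-x\rangle\le\Theta(x,y)\le\langle Fy,y-x\rangle.$$

So the sums of $\Theta$ over consecutive points of the dyadic partitions of $[x,y]$ converge to $\mathcal I(x,y)$. Repeated use of (3.5) at midpoints gives

$$\Theta(x,y)\le\mathcal I(x,y)+c|x-y|^2.$$

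Combining this bound for $(y,x)$ with (3.5) for $z=x$, we get $\Theta(x,y)\ge\mathcal I(x,y)-3c|x-y|^2$. Hence

$$\mathcal I(x,z)-\mathcal I(x,y)-\mathcal I(y,z)\le3c|x-z|^2+2c\big(|x-y|^2+|y-z|^2\big).$$

The circulation of $F$ around a right isosceles triangle with legs $h$ is therefore at most $10ch^2$. The mollifications of $F$ satisfy the same bound. Dividing by the area $h^2/2$ and shrinking the triangles, we obtain $\|\operatorname{Curl}F\|\le20c$.

Apply Theorem 3.1 to $-\operatorname{Curl}F$ with $g=10c|x|^2$. It gives a monotone mapping $G$ with $|G|\le800\,dcR$ and $\operatorname{Curl}(F+G)=0$. Then $F+G=\nabla\psi$ almost everywhere for a convex function $\psi$, and Lemma 2.1(iv) gives the bound at every point. □

**Remark 3.8.** 1) The minus sign in Theorem 3.3 is necessary, even in the plane. On $U=\{x_1>0\}$, let $Fx=Jx$ for $x_2>0$ and $Fx=0$ for $x_2\le0$. Then $\mathcal EF$ is the measure with density $x_1\,e_2\otimes e_2$ on the half-line $x_2=0$, so $F$ defines a monotone operator.

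Suppose that $F=\nabla\psi+G$ almost everywhere, with $\psi$ convex and $G$ continuous and monotone. Then $0\le D^2\psi\le\mathcal EF$, so $\nabla\psi$ is constant on each of the two quadrants. The jump of $F$ would then be constant, whereas it equals $x_1e_2$.

2) By Theorem 3.2 and Lemma 2.7, the curls of monotone mappings on an open convex planar set are exactly the functions in $L^2_{\rm loc}$. Each of them is already the curl of a continuous monotone mapping. The same statements hold for pseudocontractive mappings, since $T$ is pseudocontractive exactly when $I-T$ is monotone.

3) We do not claim that the factor $40d$ in Theorem 3.1 is optimal. For $d\ge3$, continuity of the curl is only a sufficient condition for reducibility. We have not determined whether boundedness of the curl suffices.
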